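# *Exact Conditions for Asymptotic Normality of Kernel Based Estimators of Spectral Risk Measures*

Claude

*Autonomous unpublished manuscript*

Biswas and Sen estimate a spectral risk measure (SRM) by plugging in the transformed kernel distribution function of Swanepoel and Van Graan, and state a central limit theorem for the result. We show that this estimator is in general not finite, and we repair it by a boundary correction. We then determine exactly when the corrected estimator is asymptotically normal. For independent observations and a mildly regular risk spectrum, this happens if and only if the influence function has finite variance and an explicit deterministic bias is $o(n^{-1/2})$. The loss distribution need not have a density or be continuous. The same bias criterion holds for dependent observations under the classical mixing conditions for the sample mean. For smooth densities we compute the bias. The admissible range of bandwidths grows from $nb^4\to0$ to $nb^8\to0$, which is sharp and includes the recommended order $n^{-1/7}$.

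## 1. Introduction

A risk measure turns the distribution of a future loss into a capital requirement. Among the coherent risk measures of Artzner et al. [1999], the spectral risk measures of Acerbi [2002] let the user specify how much weight each quantile of the loss receives. They include expected shortfall (ES) and the exponential SRM that Cotter and Dowd [2006] proposed for setting margins. Since the loss distribution has to be estimated, confidence statements about an SRM rest on a limit theorem for its estimator.

**Definition 1** Let $\phi$ be an admissible risk spectrum (Appendix A) and $D(u)=\int_0^u\phi$. The SRM of a loss with distribution function (df) $F$ is

$$M_\phi(F)=\int_0^1\phi(u)F^{-1}(u)\,du=\int_0^\infty\{1-D(F(x))\}\,dx-\int_{-\infty}^0D(F(x))\,dx. \tag{1}$$

For the true df $F$ we assume throughout that these integrals converge absolutely.

Substituting the empirical df $F_n$ in (1) gives an $L$-statistic. Shorack [1972] proved its asymptotic normality under polynomial growth conditions, and van Zwet [1980] proved a general strong law. Mason and Shorack [1992] showed that, for regularly varying scores and independent data, finite variance of the influence function is necessary and sufficient for asymptotic normality at rate $\sqrt n$. Dependent data were treated by Beutner and Zähle [2010], Tsukahara [2014] and Krätschmer et al. [2015], using weighted empirical processes.

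Smoothing by convolution has also been studied. Giné and Nickl [2008] and Beutner and Zähle [2023] proved Donsker theorems for the smoothed empirical process. Chen [2008] treated a kernel estimator of ES. Chen et al. [2025] obtained central limit theorems for smoothed composite risk functionals, with $nb^2\to0$ as an explicit sufficient condition on the bandwidth $b$. Convolution is linear in the empirical measure. The estimator of Swanepoel and Van Graan [2005] is not, because it smooths after a transformation estimated from the same data. Its attraction is a pointwise bias of order $b^4$.

Biswas and Sen [2019] proposed to estimate (1) from the Swanepoel and Van Graan estimator. Their main results (Theorems 4.3 and 4.6, with Corollaries 4.4 and 4.7) assert asymptotic normality under polynomial growth conditions and smoothness of the density. The data are independent, or $\varphi$-mixing with $\sum n^2\varphi(n)^{1/2}<\infty$. For a probability kernel both results require $nb^4\to0$, which excludes the bandwidth of order $n^{-1/7}$ used in their applications.

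The aim of this paper is to correct these results and to replace their sufficient conditions by exact ones. The main tool is a linearization of the transformed estimator whose remainder bound holds for every df and every bandwidth (Theorem B.2). Section 2 explains why a correction is needed and defines it. Section 3 gives strong consistency. Section 4 contains the main theorems, for independent and then for dependent observations. Section 5 turns the bias criterion into explicit bandwidth ranges, and Section 6 concludes. Definitions, auxiliary results and proofs are in the appendices.

## 2. Proposed Estimator

Let $X_1,\dots,X_n$ have common law $P$ and df $F$, and let $P_n$ be their empirical measure.

*Assumption 1:* The kernel $k$ is a symmetric Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere. Its df is $K$ and its variance is $\mu_2$.

The Epanechnikov kernel is an example. The usual and the transformed kernel df estimators are

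$$G_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big),\qquad \widetilde F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{G_n(x)-G_n(X_i)}{h}\Big).$$

Up to a sign convention, Biswas and Sen [2019] use $\int_0^1\phi(u)\widetilde F_n^{-1}(u)du$ with $h=b$. However, the second smoothing moves some mass outside $[0,1]$, which contains the range of $G_n$.

**Proposition 2.1** *Let Assumption 1 hold and let the observations be i.i.d. with a positive density on $\mathbb R$ that tends to zero at $+\infty$. If $h=b\to0$ and $nb\to\infty$, then $\widetilde F_n(+\infty)<1$ with probability tending to one. On that event $\int_0^1\phi(u)\widetilde F_n^{-1}(u)du$ is not finite for any admissible $\phi$.*

**Proof:** Given in Appendix C.

So the central limit theorem cannot hold as stated, even for normal data. We let the second bandwidth shrink near 0 and 1, an idea taken from the boundary kernels of Tenreiro [2013]. Write $m(v)=\min(v,1-v)$.

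*Assumption 2:* The bandwidth $b=b_n>0$ and the window $a=a_n:[0,1]\to[0,\infty)$ are nonrandom, with $b\to0$ and $\bar a:=\max a\to0$. The window is concave, vanishes at 0 and 1, and satisfies $0<a\le m/2$ on $(0,1)$. Its derivative is locally Lipschitz, with $|a''|\le C_0a/m^2$ a.e. for a fixed constant $C_0$.

For $h=h_n\to0$ with $0<h\le1/8$, two examples with $C_0=2$ are

$$a(v)=h\Big\{1-\Big(1-\frac{m(v)}{4h}\Big)_+^2\Big\}\quad\text{(flat window)},\qquad a(v)=hv(1-v)\quad\text{(proportional window)}.$$

For a probability measure $\mu$ with df $F_\mu$, put

$$G_\mu(x)=\int K\Big(\frac{x-y}{b}\Big)d\mu(y),\qquad H_\mu(x)=\int K\Big(\frac{G_\mu(x)-G_\mu(y)}{a(G_\mu(x))}\Big)d\mu(y),$$

with $H_\mu(x)=G_\mu(x)$ when $G_\mu(x)\in\{0,1\}$. By Lemma B.1, $H_\mu$ is a continuous df. We write $G_n,H_n$ when $\mu=P_n$ and $G,H$ when $\mu=P$. The functions $G$ and $H$ are deterministic but depend on $n$. The estimator and its smoothing bias are

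$$\widetilde M_n=M_\phi(H_n),\qquad B_n=M_\phi(H)-M_\phi(F).$$

With the flat window, $H_n(x)=\widetilde F_n(x)$ whenever $4h\le G_n(x)\le1-4h$, so only the two ends are changed. Assumption 2 imposes no lower bound on either bandwidth and no relation between them.

## 3. Consistency

The corrected estimator is consistent for every admissible spectrum.

**Theorem 3.1** *Let $\{X_i\}$ be stationary and ergodic with $E|X_1|<\infty$, and let Assumptions 1 and 2 hold. Then $\widetilde M_n\to M_\phi(F)$ with probability one.*

**Proof:** Given in Appendix C.

## 4. Asymptotic Normality

Up to an additive constant, the influence function of $M_\phi$ is

$$\psi(y)=\int_{F^{-1}(1/2)}^y\phi(F(x))\,dx.$$

Here and below, integrals containing $\phi(F(x))$ are restricted to $\{0<F<1\}$. The variable $\psi(X_1)$ is finite almost surely.

*Assumption (A): (Regularity at the ends).* There are $u_0\in(0,1/2)$, $c_1<\infty$ and $c_2<1$ such that $\phi$ is locally absolutely continuous on $(0,u_0]$ and on $[1-u_0,1)$. Almost everywhere, $u\phi'(u)\le c_1\phi(u)$ on the first interval and $(1-u)\phi'(u)\le c_2\phi(u)$ on the second.

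*Assumption (B): (No common jumps).* For Lebesgue almost every $x$ with $0<F(x)<1$, $\phi$ is continuous at $F(x)$.

Assumption (A) holds for ES and the exponential spectrum. It also holds for the convex proportional odds, proportional hazards and Gaussian distortions, and hence for all examples in Biswas and Sen [2019]. Assumption (B) is the continuity part of their Assumption (B).

### 4.1. *Independent Observations*

We require

$$b\int_{1/n}^1\phi(1-s)s^{-1/2}ds\to0. \tag{2}$$

This follows from $b\to0$ whenever $\phi(1-s)=O(s^{-c})$ for some $c<1/2$, and in particular for every bounded spectrum.

**Theorem 4.1** *Let the observations be i.i.d., and let Assumptions 1, 2, (A), (B) and condition (2) hold.*

*(i) If $E\psi(X_1)^2<\infty$, then*

$$\widetilde M_n-M_\phi(F)=B_n+\frac1n\sum_{i=1}^n\{\psi(X_i)-E\psi(X_1)\}+o_P(n^{-1/2}). \tag{3}$$

*(ii) If $E\psi(X_1)^2=\infty$, then $\sqrt n\,|\widetilde M_n-c_n|\to\infty$ in probability for every sequence of constants $c_n$.*

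**Proof:** Given in Appendix C.

The classical central limit theorem now gives the exact criterion.

**Corollary 4.2** *Under the assumptions of Theorem 4.1, $\sqrt n(\widetilde M_n-M_\phi(F))$ converges in distribution to a centred normal law if and only if*

$$E\psi(X_1)^2<\infty\qquad\text{and}\qquad\sqrt nB_n\to0.$$

*The limit variance is then*

$$\sigma^2=\operatorname{Var}\psi(X_1)=\int_0^1\!\!\int_0^1(s\wedge t-st)\phi(s)\phi(t)\,dF^{-1}(s)\,dF^{-1}(t).$$

### 4.2. *Dependent Case*

Let $\{X_i\}$ be strictly stationary. For a function $g$, let $Q_g(u)=\inf\{t\ge0:P(|g|>t)\le u\}$. Dependence enters the proof of (3) only through a variance inequality, of the form used by Rio [1993] and Doukhan et al. [1994].

*Assumption (V):* There is a nonincreasing integrable $\lambda:(0,1)\to[1,\infty)$ such that, for all $n$ and all $g\in L^2(P)$,

$$\frac1n\operatorname{Var}\Big(\sum_{i=1}^ng(X_i)\Big)\le\|g\|_\lambda^2:=\int_0^1\lambda(u)Q_g(u)^2du.$$

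Put $\Lambda(s)=\int_0^s\lambda$. Condition (2), which corresponds to $\lambda=1$, becomes

$$\eta_n:=b\int_{1/n}^1\phi(1-s)\Lambda(s)^{1/2}\,\frac{ds}{s}\to0. \tag{4}$$

**Theorem 4.3** *Let Assumptions 1, 2, (A), (B), (V) and condition (4) hold. If $\|\psi\|_\lambda<\infty$, then (3) holds.*

**Proof:** Given in Appendix C.

Combining this with the results quoted in Appendix A gives the next statement.

**Corollary 4.4** *Let Assumptions 1, 2, (A) and (B) hold, and let $E\psi(X_1)^2<\infty$. Suppose that either*

*(a) $\sum_j\rho(2^j)<\infty$ and (2) holds, or*

*(b) $\sum_j\int_0^{2\alpha(j)}(1+Q_\psi(u)^2)du<\infty$ and (4) holds with $\lambda(u)=1+4\sum_{j\ge1}1\{u<2\alpha(j)\}$.*

*Then $\sigma^2=\lim n^{-1}\operatorname{Var}\sum_{i\le n}\psi(X_i)$ exists, and*

$$\sqrt n(\widetilde M_n-M_\phi(F))\xrightarrow{d}N(0,\sigma^2) \tag{5}$$

*holds if and only if $\sqrt nB_n\to0$.*

Since $\rho(j)\le2\varphi(j)^{1/2}$, part (a) weakens the condition $\sum n^2\varphi(n)^{1/2}<\infty$ to $\sum\varphi(2^j)^{1/2}<\infty$. Part (b) is the condition of Doukhan et al. [1994] for the sample mean of the $\psi(X_i)$. For geometrically mixing sequences, such as the usual GARCH models, it is enough that $E[\psi(X_1)^2\log(1+|\psi(X_1)|)]<\infty$. Condition (4) is automatic if $\phi$ is bounded and $\alpha(j)=O(j^{-\theta})$ for some $\theta>1$.

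*Remark* 1 All results of this section also hold for the usual kernel estimator $M_\phi(G_n)$, with bias $M_\phi(G)-M_\phi(F)$.

*Remark* 2 Assumption (A) can be traded for a stronger moment condition. Suppose that Assumptions 1, 2, (B) and (V) hold and that $\phi\le c\phi_0$, where the admissible spectrum $\phi_0$ satisfies (A) and (4). If $\int\phi_0(F)\Lambda(m(F))^{1/2}dx<\infty$, then (3) holds for $\phi$.

Both remarks are proved in Appendix C.

## 5. Choice of Bandwidth

Smoothness is needed only to evaluate $B_n$. Let $p\in\{1,2,3\}$.

*Assumption (T$_p$):* $F$ has a density $f=e^{-\ell}$ with $\ell\in C^p(\mathbb R)$. As $|x|\to\infty$, $\ell\to\infty$ and $\ell^{(j)}=o(\ell)$ for $1\le j\le p$. For some $c,\delta_0>0$ and $\gamma\ge0$,

$$f\ge c\,m(F)^{1+\gamma},\qquad\int_0^1\phi(u)(1-u)^{-2\gamma-\delta_0}du<\infty.$$

Under (A), this holds for normal and logistic losses with $\gamma=0$. For bounded $\phi$ it holds for Student's $t$ with $d>2$ degrees of freedom, with $\gamma=1/d$.

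### 5.1. *General Spectra*

**Theorem 5.1** *Let Assumptions 1, 2, (A) and (T$_p$) hold.*

*(i) For every window, $B_n=o(b^2)$.*

*(ii) For the proportional window, $B_n=o(b^{p-1}h^2)$ if $p\le2$. If $p=3$, then $B_n=(c_\phi+o(1))b^2h^2$, where*

$$c_\phi=\frac{\mu_2^2}{4}\int\phi(F)F^2(1-F)^2\,\frac{(f''/f)'}{f}\,dx.$$

*(iii) For the usual kernel estimator,*

$$M_\phi(G)-M_\phi(F)=\frac{\mu_2b^2}{2}\int_{(0,1)}f(F^{-1}(u))\,d\phi(u)+o(b^2).$$

**Proof:** Given in Appendix C.

The factor $(f''/f)'/f$ is the one in the pointwise bias formula of Swanepoel and Van Graan [2005]. The proportional window allows it to be integrated over the tails.

**Corollary 5.2** *Let the hypotheses of Theorem 4.1(i) or Corollary 4.4 hold, together with (T$_p$).*

*(i) For every window, (5) holds if $nb^4=O(1)$.*

*(ii) For the proportional window with $h=b$, (5) holds if $p=2$ and $nb^6=O(1)$, or if $p=3$ and $nb^8\to0$. When $p=3$ and $c_\phi\ne0$, the condition $nb^8\to0$ is also necessary.*

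*(iii) For nonconstant $\phi$, the usual kernel estimator satisfies (5) if and only if $nb^4\to0$.*

For standard normal losses $(f''/f)'=2x$, so symmetry gives $c_\phi>0$ for every nonconstant spectrum. The exponent 8 therefore cannot be improved.

### 5.2. *Expected Shortfall*

The shape of the window matters for heavy tails.

**Proposition 5.3** *Let Assumptions 1 and 2 hold with the flat window. Let $M_\phi$ be ES at a level in $(0,1)$, and let $F$ be Student's $t$ with $d>2$ degrees of freedom. Then $-B_n\asymp b^2h^{1+1/d}$.*

**Proof:** Given in Appendix C.

For i.i.d. data in this example and $b=h\asymp n^{-1/7}$, the normalized error $\sqrt n(\widetilde M_n-M_\phi(F))$ tends to $-\infty$ with the flat window. With the proportional window it tends to $N(0,\sigma^2)$.

## 6. Conclusion

The transformed kernel estimator of an SRM needs a boundary correction in order to be finite. After correction it is asymptotically linear under the moment and mixing conditions used for a sample mean. For independent data the moment condition is also necessary. The effect of smoothing at first order is the single number $B_n$. For smooth densities, a proportional window makes it negligible over the range $nb^8\to0$.

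Our results concern compactly supported probability kernels and nonrandom bandwidths. Signed kernels of higher order and data-driven bandwidths are not covered.

## Appendix A: Some Definitions

**Definition 2** An admissible risk spectrum is a nonnegative, nondecreasing function on $(0,1)$ with integral one.

**Definition 3** Consider the $\sigma$-fields $\sigma(X_i:i\le l)$ and $\sigma(X_i:i\ge l+j)$. The coefficient $\alpha(j)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $l$, over $A$ in the first field and over $B$ in the second. The coefficient $\varphi(j)$ is the corresponding supremum of $|\Pr(B\mid A)-\Pr(B)|$. The coefficient $\rho(j)$ is the supremum of the correlations between square integrable variables measurable with respect to the two fields.

We use the following known results. In the first two, the sequence is strictly stationary, $g\in L^2(P)$, and $\Sigma_n=\sum_{i\le n}\{g(X_i)-Eg(X_1)\}$.

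1. If $\sum_j\rho(2^j)<\infty$, then $E\Sigma_n^2\le Cn\operatorname{Var}g(X_1)$, where $C$ depends only on the coefficients $\rho(j)$. Thus (V) holds with constant $\lambda$. Moreover, $E\Sigma_n^2/n\to\sigma^2\in[0,\infty)$ and $\Sigma_n/\sqrt n\xrightarrow{d}N(0,\sigma^2)$ (Ibragimov [1975], Peligrad [1982]; see also Bradley [2007]).

2. One has $|\operatorname{Cov}(g(X_1),g(X_{1+j}))|\le2\int_0^{2\alpha(j)}Q_g^2$ (Rio [1993]). This gives (V) with the $\lambda$ of Corollary 4.4(b) when $\sum\alpha(j)<\infty$. If also $\sum_j\int_0^{2\alpha(j)}Q_g^2<\infty$, the two limit statements in item 1 hold (Doukhan et al. [1994]).

3. (Hardy's lemma; Bennett and Sharpley [1988], Chapter 2.) If $g_1,g_2\ge0$ and $\int_0^tg_1\le\int_0^tg_2$ for all $t$, then $\int g_1g_3\le\int g_2g_3$ for every nonincreasing $g_3\ge0$.

## Appendix B: Convergence of $H_n$

We write $\nu=P_n-P$ and $\mu g=\int g\,d\mu$. The Lebesgue measure of a set $S$ is $|S|$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The variable $Z$ has density $k$. Positive constants $C,c$ may change from line to line but do not depend on $n$, $x$ or $\tau$. Assumptions 1 and 2 hold throughout.

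**Lemma B.1** *For every probability measure $\mu$, $H_\mu$ is a continuous df. With $v=G_\mu(x)$,*

$$\tfrac12F_\mu(x)\le H_\mu(x)\le3F_\mu(x+b),\qquad\tfrac12\{1-F_\mu(x)\}\le1-H_\mu(x)\le3\{1-F_\mu(x-b)\}, \tag{B1}$$

$$|H_\mu(x)-F_\mu(x)|\le\min\{3m(v),\ Ca(v)+\mu[x-b/4,x+b/4]\}. \tag{B2}$$

For the rest of this appendix assume (V). Set $\lambda=1$ on $[1,\infty)$ and $\Delta(t)=\{\Lambda(t)/n\}^{1/2}$. Since $\lambda$ is nonincreasing and $\int Q_g^2=Pg^2$,

$$|g|\le c\quad\Longrightarrow\quad\|\nu g\|_2\le c\,\Delta(Pg^2/c^2)\le c\,\Delta(P|g|/c). \tag{B3}$$

The function $\Delta$ is increasing and $\Delta(t)/\sqrt t$ is nonincreasing. Let $t_n$ be the positive solution of $\Delta(t)=t$. Then $1/n\le t_n\to0$, and

$$\Delta(t)\le\sqrt{t\,t_n}\quad(t\ge t_n),\qquad\Delta(t)\ge\sqrt{t\,t_n}\quad(t\le t_n). \tag{B4}$$

For independent data, $\lambda=1$ gives $t_n=1/n$. Put $s_i=2^it_n$ and

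$$\beta(s)=t_n+\sum_{i\ge1:\ s_i\le s}2^{-i/6}\Delta(s_i).$$

Clearly $\beta(s)\le C\Delta(s\vee t_n)$. Also $\sqrt n\,\beta(1)\to0$ by dominated convergence, because $\Lambda(s_i)\to0$ for each fixed $i$.

**Theorem B.2** *There are nonrandom functions $\chi_x(y)$, depending on $n$ and jointly measurable, such that*

$$H_n(x)-H(x)=\nu\chi_x+R(x)$$

*and the following hold, with $C$ depending only on $k$ and $C_0$.*

*(i) $|\chi_x|\le C$ and $P|\chi_x-1_{(-\infty,x]}|\le C\min\{m(G(x)),\ \bar a+P[x-2b,x+2b]\}$.*

*(ii) $P\chi_x^2\le CH(x)$ and $P(1-\chi_x)^2\le C\{1-H(x)\}$.*

*(iii) $E|R(x)|\le C\beta(m(H(x)))$.*

In particular, by (B3),

$$E|H_n(x)-H(x)|\le C\Delta\big(t_n\vee m(H(x))\big). \tag{B5}$$

The next two lemmas integrate this expansion over the centre of the distribution and over a tail.

**Lemma B.3** *Let (B) hold and fix $\tau>0$. Let $S_n$ be subintervals of a fixed bounded interval such that $\tau\le H\le1-\tau$ on $S_n$ for large $n$, and $1_{S_n}\to1_S$ a.e. Then*

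$$\int_{S_n}\{D(H_n)-D(H)\}dx=\int_S\phi(F)(F_n-F)\,dx+o_P(n^{-1/2}).$$

**Lemma B.4** *Let (A) and (4) hold. Let $w(s)$ be either $\phi(s)$ or $\phi(1-s)$, and put*

$$W(s)=\int_0^sw,\qquad T(s)=\int_{\{s<F\le u_0\}}w(F(x))\,dx,\qquad\omega(s)^2=\int_0^s\lambda T^2.$$

*If $\omega(1)<\infty$, then for every $\varepsilon>0$*

$$\lim_{\tau\downarrow0}\limsup_{n\to\infty}\Pr\Big(\sqrt n\,\Big|\int_{\{H\le\tau\}}\{W(H_n)-W(H)\}dx\Big|>\varepsilon\Big)=0.$$

*Moreover, $\sqrt n\,\|\int_{\{0<F\le\tau\}}w(F)(F_n-F)dx\|_2\le\omega(\tau)$ for $\tau\le u_0$.*

## Appendix C: Proofs

**Proof of Lemma B.1.** Concavity of the window gives, for $v\in(0,1)$ and $v'\in[0,1]$,

$$|a(v')-a(v)|\le\frac{a(v)}{m(v)}|v'-v|,\qquad|a'(v)|\le\frac{a(v)}{m(v)}\le\frac12. \tag{C1}$$

Since $G_\mu\ge F_\mu/2$, we have $\mu\{G_\mu\le u\}\le2u$. Symmetrically, $\mu\{G_\mu\ge1-u\}\le2u$. If $v\in\{0,1\}$, then $H_\mu(x)=F_\mu(x)=v$.

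Otherwise $H_\mu(x)=\Pr\{G_\mu(Y)\le v+a(v)Z\}$, where $Y\sim\mu$ is independent of $Z$. This is continuous in $v$, and nondecreasing by (C1). It is at most $2(v+a(v))\le3v\le3F_\mu(x+b)$. It is at least $F_\mu(x)/2$, as the event $\{Y\le x,\ Z\ge0\}$ shows. The same bounds hold after reflection. They prove (B1) and show that $H_\mu$ is a continuous df.

For a compact interval $I$, put $L(I)=\min(1,|I|/b)$ and $\zeta_I(t)=\Pr(t+bZ\in I)$. Let $I^*$ be the closed $b/4$-neighbourhood of $I$. If $t\in I^*$, then $I\cap[t-b/2,t+b/2]$ has length at least $\min(|I|,b/4)$. Assumption 1 therefore gives

$$cL(I)1_{I^*}\le\zeta_I\le CL(I),\qquad\mu\zeta_I=\int_IdG_\mu. \tag{C2}$$

Take $I=\{y:|G_\mu(y)-v|\le a(v)\}$, which contains $x$. Then $|H_\mu(x)-F_\mu(x)|\le\mu(I)\le3m(v)$. Either $I\subset[x-b/4,x+b/4]$, or $L(I)\ge1/4$ and (C2) gives $\mu(I)\le Ca(v)$. This proves (B2). ∎

**Proof of Theorem B.2.** Fix $x$ and put $v=G(x)$. If $v\in\{0,1\}$, then $H_n(x)=H(x)=v$ almost surely and we take $\chi_x\equiv v$. So let $0<v<1$, and abbreviate $m=m(v)$, $a=a(v)$, $a'=a'(v)$ and $\hat a=a(G_n(x))$.

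*Step 1: the local scale.* Define

$$J=[y_-,y_+]=\{y:|G(y)-v|\le3a/2\},\quad L=L(J),\quad r_0=a/L,\quad r=\min(r_0,m),\quad\epsilon=\Delta(r)/r.$$

With $\zeta=\zeta_J$, (C2) gives $\zeta/a\le C/r_0$, $P\zeta=3a$ and $P(J^*)\le Cr_0$. The bounds following (C1) give $P(J)\le4m$, so $P(J)\le Cr$. If $L<1$, then $\zeta\le CL1_{[x-2b,x+2b]}$. Hence in all cases

$$r_0\le\bar a+CP[x-2b,x+2b]. \tag{C3}$$

Put

$$\kappa(t)=K\Big(\frac{x-t}b\Big)-1\{v>1/2\},\qquad\kappa_y(t)=K\Big(\frac{x-t}b\Big)-K\Big(\frac{y-t}b\Big),$$

and let $\delta=\nu\kappa=G_n(x)-v$ and $\xi(y)=\nu\kappa_y$. We have $|\kappa|\le1$, $P|\kappa|=m$, and $|\kappa_y|\le\zeta$ for $y\in J$. Since $\Delta(t)/t$ decreases, (B3) yields

$$\|\delta\|_2\le m\epsilon,\qquad\|\xi(y)\|_2\le Ca\epsilon\ \ (y\in J),\qquad\|\nu g\|_2\le Cr\epsilon\ \ (|g|\le C1_J). \tag{C4}$$

*Step 2: the linear term.* Let $z(y)=(v-G(y))/a$, so that $H(x)=PK(z)$. Define

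$$\chi_x(t)=K(z(t))+\frac1a\int k(z(y))\{\kappa_y(t)-a'z(y)\kappa(t)\}\,dP(y).$$

The first term differs from $1_{(-\infty,x]}$ only on $J$. Put $p_1=Pk(z)\le Cr$. By (C1), the second term is bounded in absolute value by $p_1(\zeta/a+|\kappa|/m)$. This function has supremum at most $Cp_1/r\le C$ and $P$-integral $4p_1$. Thus $e=\chi_x-1_{(-\infty,x]}$ satisfies $|e|\le C$ and $P|e|\le Cr$. With (C3), this proves (i).

The square of the second term has $P$-integral at most $Cp_1^2/r$. Since $k$ is nonnegative and Lipschitz, $k^2\le C\min(K,1-K)$. Therefore

$$p_1^2\le P(J)\,Pk(z)^2\le Cr\,m(H(x)).$$

As $K^2\le K$ and $(1-K)^2\le1-K$, (ii) follows.

*Step 3: a crude bound.* We can write $R(x)=(H_n-F_n)(x)-(H-F)(x)-\nu e$, and $|(H-F)(x)|\le P(J)$. Apply (B2) to $P_n$, noting that $[x-b/4,x+b/4]\subset J^*$. Jensen's inequality for the concave functions $m(\cdot)$ and $a(\cdot)$ gives

$$E|R(x)|\le Cr. \tag{C5}$$

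This proves (iii) if $r\le t_n$. From now on let $r>t_n$, so that $\epsilon\le(t_n/r)^{1/2}\le1$. Put

$$U=\frac{|\delta|}m+\frac{|\xi(y_-)|+|\xi(y_+)|}a+\frac{|\nu(J^*)|}{r_0}+\frac{|\nu(J)|+|\nu e|}r.$$

By (B3) and (C4), $\|U\|_2\le C\epsilon$. By (C1), $\hat a\le a(1+U)$, and clearly $m(G_n(x))\le m(1+U)$. So (B2) also gives $|R(x)|\le Cr(1+U)$, whence

$$E|R(x)|1\{U>1/8\}\le Cr\epsilon^2. \tag{C6}$$

*Step 4: Taylor expansion.* Suppose $U\le1/8$. Then $P_n(J)\le Cr$ and $|\hat a/a-1|\le1/8$. Assumption 2 gives $|\hat a-a-a'\delta|\le CaU^2$. We have $H_n(x)=P_nK(\hat z)$, where

$$\hat z(y)=\frac{G_n(x)-G_n(y)}{\hat a}=\frac{az(y)+\xi(y)}{\hat a}.$$

This function is nonincreasing, with $\hat z(y_-)>1$ and $\hat z(y_+)<-1$. Hence $K(\hat z)=K(z)$ off $J$.

Put $\dot z=(\xi-a'z\delta)/a$ and $\Xi=\sup_J|\xi|/a$. On $J$ we have $|\hat z-z|\le C(\Xi+U)$ and $|\hat z-z-\dot z|\le C(\Xi+U)U$. Since $k$ is Lipschitz and $\nu\chi_x=\nu K(z)+P(k(z)\dot z)$,

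$$|R(x)|\le Cr(\Xi^2+U^2)+\Big|\int k(z)\dot z\,d\nu\Big|\qquad\text{on }\{U\le1/8\}. \tag{C7}$$

*Step 5: the supremum.* For a Borel set $A$, let $\theta_A(s)=b^{-1}\int_Ak((s-t)/b)\,d\nu(t)$. By (B3),

$$\|\theta_A(s)\|_2\le Cb^{-1}\Delta(bG'(s))\le Cb^{-1}\Delta(r_0)\{1+bG'(s)/r_0\}.$$

If $S\subset J$ and $|S|\le3b$, then $|S|\le3bL$ and $\int_SG'\le3a$. Therefore

$$\int_S\|\theta_A(s)\|_2\,ds\le CL\Delta(r_0)\le Ca\epsilon. \tag{C8}$$

Since $\xi(x)=0$ and $\xi'=-\theta_{\mathbb R}$, it follows that $E\Xi^2\le C\epsilon^2$ when $|J|\le3b$.

For general $J$, divide it at points $y_0,\dots,y_N$ into $N=\lceil\epsilon^{-2/3}\rceil$ intervals of equal $G$-mass. Monotonicity of $G$ and $G_n$ gives $\Xi\le3/N+\max_j|\xi(y_j)|/a$. Hence

$$E\Xi^2\le C(N^{-2}+N\epsilon^2)\le C\epsilon^{4/3}.$$

*Step 6: the bilinear term.* We claim that every interval $I=[y,y_+]\subset J$ satisfies

$$E\Big|\int_I\xi\,d\nu\Big|\le Car\epsilon^2. \tag{C9}$$

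Let $A=\emptyset$ if $|J|\le3b$, and let $A=I$ otherwise. In the second case $r=r_0=a$. Put

$$\xi_0(s)=\xi(s)+\int_AK\Big(\frac{s-t}b\Big)d\nu(t).$$

Then $\|\xi_0(y)\|_2\le Ca\epsilon$ by (C4). On $I$, the derivative $\xi_0'=-\theta_{A^c}$ vanishes outside a nonrandom set of measure at most $3b$. The identity $K(u)+K(-u)=1$ gives

$$\int_A\int_AK\Big(\frac{s-t}b\Big)d\nu(t)\,d\nu(s)=\tfrac12\nu(A)^2.$$

Consequently

$$\int_I\xi\,d\nu=\xi_0(y)\nu(I)+\int_I\xi_0'(s)\,\nu([s,y_+])\,ds-\tfrac12\nu(A)^2.$$

Now (C9) follows from the Cauchy–Schwarz inequality, (C4) and (C8).

The function $k(z(\cdot))$ is absolutely continuous and vanishes at $y_-$ and off $J$. Its total variation is at most that of $k$. Writing it on $J$ as the integral of its derivative and using (C9), we obtain $E|\int k(z)\xi\,d\nu|\le Car\epsilon^2$. Also $E|a'\delta\,\nu(zk(z))|\le Car\epsilon^2$ by (C1) and (C4). The last term in (C7) thus has expectation at most $Cr\epsilon^2$.

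*Step 7: conclusion.* If $|J|\le3b$, Steps 3 to 6 give $E|R(x)|\le Cr\epsilon^2\le Ct_n$, as required. If $|J|>3b$, they give

$$E|R(x)|\le Cr\epsilon^{4/3}\le C\Delta(r)(t_n/r)^{1/6}. \tag{C10}$$

In this case either $y_-\le x-b$ or $y_+\ge x+2b$. The first alternative gives $F(x)\ge G(y_-)\ge v/4$. The second gives

$$v\le\tfrac12F(x)+\tfrac12F(x+b)\le\tfrac12F(x)+\tfrac12G(y_+)\le\tfrac12F(x)+\tfrac78v,$$

so again $F(x)\ge v/4$. By (B1) and the reflected argument, $m(H(x))\ge m/8\ge r/8$.

Take the largest $i\ge0$ with $s_i\le\max(t_n,r/8)$. Then $s_i\le r\le16s_i$, and (C10) is at most $C2^{-i/6}\Delta(s_i)\le C\beta(m(H(x)))$. ∎

**Proof of Lemma B.3.** By (B5) and monotonicity, the event $\Omega_n$ that $\tau/2\le H_n\le1-\tau/2$ on $S_n$ has probability tending to one. Let $x$ be a continuity point of $F$. Then $H(x)\to F(x)$ by (B2). Theorem B.2(i), (iii) and (B3) give

$$\sqrt n\,E|(H_n-H)(x)-(F_n-F)(x)|\to0.$$

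This expression is bounded uniformly in $n$ and $x$, and so is $\sqrt n\|(F_n-F)(x)\|_2$.

Write $D(H_n)-D(H)=\bar\phi_n\cdot(H_n-H)$, where $\bar\phi_n=\int_0^1\phi(H+t(H_n-H))dt$. On $\Omega_n$, this factor is at most $\phi(1-\tau/2)$ throughout $S_n$. By (B), it tends to $\phi(F(x))$ in probability for almost every $x\in S$. Hence

$$\sqrt n\,E\,1_{\Omega_n}\big|1_{S_n}\{D(H_n)-D(H)\}-1_S\,\phi(F)(F_n-F)\big|(x)$$

is bounded and tends to zero for almost every $x$. Integrating over the fixed bounded interval proves the lemma. ∎

**Proof of Lemma B.4.** By (A), there is $q\ge1$ such that, for $s,t\in(0,u_0]$,

$$w(t)\le w(s)\max(t/s,s/t)^q,\qquad W(t)\le C(1+t/s)^{q+1}s\,w(s), \tag{C11}$$

and $s|w'(s)|\le qw(s)$ a.e. The second bound uses $c_2<1$. As $T$ is nonincreasing, $\Lambda(s)^{1/2}T(s)\le\omega(s)$.

Fix $\tau\le u_0/4$ and take $n$ so large that $t_n<\tau$. Comparing each term with an integral over $[s_j,2s_j]$, and using $w(s)\le\phi(1-s)$ for $s\le u_0$, we get

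$$b\sum_{j\ge0:\ s_j\le\tau}w(s_j)\Lambda(s_j)^{1/2}\le C\eta_n. \tag{C12}$$

For $A\ge4$, let $\Omega_{n,A}$ be the event on which:

- (a) $H_n\le u_0$ on $\{H\le\tau\}$;
- (b) $H_n\le A\max(H,t_n)$ on $\{H\le\tau\}$;
- (c) for every $j\ge0$, $H_n(x)\le A(j+1)^22^{-j}t_n$ whenever $F(x+b)\le2^{1-j}t_n$.

By (B5), (a) fails with probability $o(1)$. For (b), let $x_i$ be the largest solution of $H(x_i)=s_i$, for $s_i<1$. By (B4) and (B5), $\sum_iE|H_n(x_i)/s_i-1|\le C\sum_i2^{-i/2}$. Monotonicity and Markov's inequality show that (b) fails with probability at most $C/A$. For (c), (B1) bounds the relevant supremum of $H_n$ by $3P_n\{F\le2^{1-j}t_n\}$, whose mean is at most $6\cdot2^{-j}t_n$. Markov's inequality and a union bound then give

$$\Pr(\Omega_{n,A}^c)\le C/A+o(1).$$

*Step 1: the region $\{H\le t_n\}$.* Here $F\le2t_n$ by (B1). We work on $\Omega_{n,A}$. The part where $F(x+b)>2t_n$ has length at most $b$, and there $W(H_n)+W(H)\le C_At_nw(t_n)$ by (a), (b) and (C11). Since $\sqrt n\,t_n=\Lambda(t_n)^{1/2}$, its contribution is controlled by (C12).

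On the part where $t<F(x+b)\le2t$, with $t=2^{-j}t_n$, (c) and (C11) give

$$W(H_n)+W(H)\le C_A(j+1)^{2q+2}\,t\,w(t).$$

The length of this part, multiplied by $w(t)$, is at most $CT(t)\le C\omega(t_n)\Lambda(t)^{-1/2}$. Also $\sqrt n\,t\Lambda(t)^{-1/2}\le2^{-j/2}$ by (B4). Where $F(x+b)=0$, both $H_n$ and $H$ vanish. Summing over $j$ gives

$$\sqrt n\int_{\{H\le t_n\}}\{W(H_n)+W(H)\}dx\le C_A\{\eta_n+\omega(t_n)\}.$$

*Step 2: linearization on $S=\{t_n<H\le\tau\}$.* For $0<s\le\tau$ and $0\le t\le\min(As,u_0)$,

$$|W(t)-W(s)-w(s)(t-s)|\le C_Aw(s)\min\{|t-s|,(t-s)^2/s\}.$$

This follows from the bound on $w'$ when $s/2\le t\le2s$, and from (C11) otherwise. We also have the elementary inequality $\min\{|y+y'|,(y+y')^2/s\}\le4y^2/s+2|y'|$. Thus, on $\Omega_{n,A}$ and for $x\in S$,

$$|W(H_n)-W(H)-w(H)\nu\chi_x|\le C_Aw(H)\{(\nu\chi_x)^2/H+|R(x)|\}. \tag{C13}$$

By Theorem B.2, (B3) and (B4), the right side has expectation at most $C_Aw(H)\beta(H)$.

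Let $S_j=\{s_j\le H<2s_j\}$ for $s_j\le\tau$. On $S_j$, (B1) gives $F(x)<4s_j$ and $F(x+b)\ge s_j/3$. Hence

$$|S_j|\le b+|\{s_j/3\le F<4s_j\}|. \tag{C14}$$

The sets on the right have bounded overlap. By (C11) and (C12), for $s_i\le\tau$,

$$\Lambda(s_i)^{1/2}\int_{\{s_i\le H\le\tau\}}w(H)\,dx\le C\Lambda(s_i)^{1/2}T(s_i/4)+C\eta_n\le C\{\omega(\tau)+\eta_n\}.$$

Multiplying by $2^{-i/6}$ and summing over $i\ge0$, we obtain

$$\sqrt n\int_Sw(H)\beta(H)\,dx\le C\{\omega(\tau)+\eta_n\}.$$

*Step 3: the linear term.* Let $S'=\{x\in S:F(x+b)>2F(x)\}$. Suppose that $x_1<\dots<x_l$, $l\ge2$, lie in $S'\cap S_j$ and are at least $b$ apart. Then $F(x_2)\ge s_j/3$, and $F$ at least doubles from each point to the next. So $2^{l-2}s_j/3\le F(x_l)<4s_j$, which forces $l\le5$. It follows that $|S'\cap S_j|\le10b$. Theorem B.2(ii), (B3), Minkowski's inequality and (C12) now give

$$\sqrt n\,\Big\|\int_{S'}w(H)\,\nu\chi_x\,dx\Big\|_2\le C\eta_n.$$

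On $S\setminus S'$, (B1) gives $F/2\le H\le6F$. So $0<F\le2\tau$ and $w(H)\le Cw(F)$ there. Theorem B.2(i) gives $P|\chi_x|\le F(x)+CG(x)\le CF(x)$.

Put $g=\int_{S\setminus S'}w(H(x))\chi_x\,dx$. Recall that $\int_0^tQ_g$ is the supremum of $P(\vartheta|g|)$ over functions $0\le\vartheta\le1$ with $P\vartheta\le t$. Therefore

$$\int_0^tQ_g\le C\int_{\{0<F\le2\tau\}}w(F)\min(t,F)\,dx\le C\int_0^tT(u)1\{u<2\tau\}\,du.$$

Hardy's lemma with $g_3=\lambda Q_g$, followed by the Cauchy–Schwarz inequality, gives $\|g\|_\lambda^2\le C\|g\|_\lambda\,\omega(2\tau)$. Since $g$ is bounded, $\|g\|_\lambda$ is finite. Hence $\sqrt n\|\nu g\|_2\le C\omega(2\tau)$ by (V).

The first assertion follows from Steps 1 to 3 on letting $n\to\infty$, then $\tau\downarrow0$, then $A\to\infty$. For the second, apply (V) to $g(y)=\int_{\{0<F\le\tau\}}w(F(x))1\{y\le x\}dx$, which satisfies $Q_g\le T1_{(0,\tau)}$ a.e. ∎

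**Proof of Proposition 2.1.** Let $X^*=\max_{i\le n}X_i$, which tends to infinity, and let $f$ be the density. We have $1-G_n(X^*)\le P_n[X^*-b,X^*]$. Given $X^*$, the right side has expectation at most

$$\frac1n+\frac{b}{F(X^*)}\sup_{y\ge X^*-b}f(y)=o_P(b).$$

So $1-G_n(X^*)<b$ with probability tending to one. On this event, one summand in $\widetilde F_n(+\infty)=n^{-1}\sum_iK((1-G_n(X_i))/b)$ is less than one. Then $\widetilde F_n^{-1}=+\infty$ on an interval ending at 1, and $\phi$ is positive near 1. ∎

**Proof of Theorem 3.1.** By (B2) and the Glivenko–Cantelli theorem for ergodic sequences, almost surely $H_n\to F$ at all continuity points of $F$. This handles the integrals in (1) over $[-A,A]$ for each integer $A$. Let $b\le1$.

Since $D(u)\le u$, (B1) and the ergodic theorem give

$$\limsup_n\int_{-\infty}^{-A}D(H_n)\,dx\le3\int_{-\infty}^{1-A}F\,dx.$$

The function $W(s)=1-D(1-s)$ is concave and nondecreasing, so $W(t)\le W(s)(1+t/s)$. Again by (B1) and the ergodic theorem,

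$$\int_A^\infty W(1-H_n)\,dx\le\int_{\{x>A-1,\ F<1\}}W(1-F)\Big(1+3\,\frac{1-F_n}{1-F}\Big)dx\longrightarrow4\int_{A-1}^\infty W(1-F)\,dx.$$

Both limiting bounds tend to zero as $A\to\infty$. ∎

**Proof of Theorem 4.3 and Theorem 4.1(i).** Theorem 4.1(i) is the case $\lambda=1$ of Theorem 4.3. By (C11), $W(3s)\le CW(s)$ for small $s$ and both choices of $w$. So (B1) shows that $M_\phi(H)$ is finite, and

$$\widetilde M_n-M_\phi(H)=-\int\{D(H_n)-D(H)\}dx,\qquad\nu\psi=-\int\phi(F)(F_n-F)\,dx.$$

Choose a small $\tau$ such that $\{F=\tau\}$ and $\{F=1-\tau\}$ are Lebesgue null. This excludes only countably many values. By Lemma B.1, Lemma B.3 applies to $S_n=\{\tau<H<1-\tau\}$ and $S=\{\tau<F<1-\tau\}$.

For the left tail use Lemma B.4 with $w=\phi$. Here $T(u)\le|\psi(F^{-1}(u))|$. Since $T$ is nonincreasing, $T\le Q_\psi$ a.e., so $\omega(1)\le\|\psi\|_\lambda<\infty$.

For the right tail, replace $X_i$ by $-X_i$ and $a(v)$ by $a(1-v)$. This preserves Assumptions 2 and (V), and turns $H_n(x)$ and $H(x)$ into $1-H_n(-x)$ and $1-H(-x)$. Use Lemma B.4 with $w(s)=\phi(1-s)$, for which again $T\le Q_\psi$ a.e.

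Letting $n\to\infty$ and then $\tau\downarrow0$ gives $\widetilde M_n-M_\phi(H)=\nu\psi+o_P(n^{-1/2})$, which is (3). ∎

**Proof of Theorem 4.1(ii).** Suppose that the positive part of $\psi(X_1)$ has infinite second moment. The other case is symmetric. Then $F$ takes values in $(0,1)$ arbitrarily close to 1. Choose continuity points $x_1<y_1<y_2<x_2$ of $F$ with

$$0<F(x_1)<F(y_1)<F(y_2)<F(x_2)<1.$$

Put $I=(y_1,y_2]$ and

$$v_I=P(I)\operatorname{Var}(\psi(X_1)\mid X_1\in I)=\frac1{2P(I)}\int_I\int_I\{\psi(s)-\psi(t)\}^2dP(s)\,dP(t).$$

This is finite. By monotone convergence, it can be made arbitrarily large by increasing $y_2$ and $x_2$.

Let $\mathcal F_n$ be generated by $1\{X_i\in I\}$ and $X_i1\{X_i\notin I\}$ for $i\le n$. The values of $G_n$ outside $(y_1-b,y_2+b)$ are $\mathcal F_n$-measurable. For large $n$, the event

$$\{G_n(y_1-b)>G_n(x_1)+\bar a\}\cap\{G_n(y_2+b)<G_n(x_2)-\bar a\}$$

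belongs to $\mathcal F_n$, and its probability tends to one. On this event, each observation in $(y_1-b,y_2+b)$ contributes 0 to $nH_n(x)$ when $x\le x_1$, and 1 when $x\ge x_2$. So on this event $H_n$ is $\mathcal F_n$-measurable outside $[x_1,x_2]$.

On $[x_1,x_2]$ apply Lemma B.3, which needs no moment condition. We obtain

$$\sqrt n(\widetilde M_n-c_n)=\frac1{\sqrt n}\sum_{i:\,X_i\in I}\{\psi(X_i)-E(\psi(X_1)\mid X_1\in I)\}+V_n+o_P(1),$$

where $V_n$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the summands are bounded and i.i.d., and their number divided by $n$ tends to $P(I)$. The conditional df of the first term therefore converges uniformly to that of $N(0,v_I)$. For every $A>0$,

$$\limsup_n\Pr(\sqrt n|\widetilde M_n-c_n|\le A)\le\frac{2A+2}{\sqrt{2\pi v_I}}.$$

Now let $v_I\to\infty$. ∎

**Proof of Remarks 1 and 2.** The dfs $G_n$ and $G$ are continuous and satisfy (B1), and $G\to F$ at continuity points. They satisfy the conclusions of Theorem B.2 with $\chi_x(y)=K((x-y)/b)$ and $R=0$. The measurability property used for Theorem 4.1(ii) is immediate for $G_n$. Nothing else about $H_n$ was used in Section 4, which proves Remark 1.

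For Remark 2, note that Lemma B.3 does not use (A). In each tail, build $w$ and $W$ from $\phi_0$. Minkowski's inequality gives

$$\omega(1)\le\int_{\{0<F\le u_0\}}w(F)\Lambda(F)^{1/2}dx<\infty.$$

The tail integrand for $\phi$ is at most $c|W(H_n)-W(H)|$ in absolute value. Steps 1 and 2 of the proof of Lemma B.4 already bound absolute values. In place of Step 3, Theorem B.2(ii), (C12) and (C14) give

$$\sqrt n\int_Sw(H)E|\nu\chi_x|\,dx\le C\int_{\{0<F\le4\tau\}}w(F)\Lambda(F)^{1/2}dx+C\eta_n.$$

This vanishes as $n\to\infty$ and then $\tau\downarrow0$. The rest of the proof of Theorem 4.3 is unchanged. ∎

**Proof of Theorem 5.1.** Let $b\le1$, $f_b=G'$, $\Gamma=F\circ G^{-1}$ and $m_x=m(F(x))$. For $v=G(x)$, put $Y_x=G^{-1}(v+a(v)Z)$. Then $H(x)=EF(Y_x)$ and $EG(Y_x)=v$, so

$$H(x)-F(x)=E\Gamma(v+a(v)Z)-\Gamma(v)=E(F-G)(Y_x)-(F-G)(x). \tag{C15}$$

Differentiation gives

$$\Gamma''(G(y))=\frac{f'(f_b-f)-f(f_b'-f')}{f_b^3}(y). \tag{C16}$$

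*Pointwise limits.* By Taylor's formula, $b^{-2}(G-F)\to\mu_2f'/2$ locally uniformly. Likewise, $b^{1-p}\,\Gamma''\circ G$ converges locally uniformly to 0 if $p\le2$, and to $-\mu_2(f''/f)'/(2f)$ if $p=3$. For fixed $x$, $Y_x\to x$ uniformly in $Z$.

The second form of (C15) gives $b^{-2}(H-F)(x)\to0$ for every window. For the proportional window, the first form shows that $(H-F)(x)/(b^{p-1}h^2)$ tends to 0 if $p\le2$. If $p=3$, it tends to

$$-\frac{\mu_2^2}4\,F^2(1-F)^2\,\frac{(f''/f)'}f(x).$$

*Domination.* In exponents, $o(1)$ refers to $|x|\to\infty$ and is uniform in $n$. Since $(\log\ell)'\to0$, (T$_p$) gives

$$f(x+t)=f(x)^{1+o(1)},\qquad|f^{(j)}(x+t)|\le f(x)^{1+o(1)}\qquad(|t|\le2,\ j\le p).$$

Integrating over a unit interval shows that, for $|t|\le1$, both $m_x$ and $m_{x+t}$ are at least $f(x)^{1+o(1)}$. They differ by at most $f(x)^{1+o(1)}$. Hence $m_{x+t}=m_x^{1+o(1)}$, and so $m(G(x))=m_x^{1+o(1)}$. As $m(G(Y_x))/m(v)\in[1/2,3/2]$, we also have $m_{Y_x}=m_x^{1+o(1)}$.

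Taylor's formula, (C16) and the lower bound on $f$ now give

$$|(F-G)(Y_x)|\le b^2m_x^{1+o(1)},\qquad|\Gamma''(G(Y_x))|\le b^{p-1}f(Y_x)^{-1+o(1)}\le b^{p-1}m_x^{-1-\gamma+o(1)}.$$

For $x$ in a compact set, $Y_x$ stays in a compact set. By (C15), the functions $b^{-2}|G-F|$ and $b^{-2}|H-F|$ are therefore bounded on $\mathbb R$ by $Cm_x^{1-\gamma-\delta_0}$. The same bound holds for $|H-F|/(b^{p-1}h^2)$ with the proportional window.

Convexity of $D$ and (A) give, for $s\in(0,1)$ and $t\in[0,1]$,

$$|D(t)-D(s)|\le\frac{1-D(s)}{1-s}|t-s|\le C(1+\phi(s))|t-s|.$$

Finally, by (T$_p$) and monotonicity of $\phi$,

$$\int(1+\phi(F(x)))\,m_x^{1-\gamma-\delta_0}dx\le C\int_0^1(1+\phi(u))\,m(u)^{-2\gamma-\delta_0}du<\infty.$$

Dominated convergence in $B_n=-\int\{D(H)-D(F)\}dx$ proves (i) and (ii). It also gives

$$b^{-2}\{M_\phi(G)-M_\phi(F)\}\to-\frac{\mu_2}2\int\phi(F)f'\,dx.$$

Integration by parts proves (iii). The boundary terms vanish because $f(x)\le m_x^{1+o(1)}$ and $\phi(u)\le C(1-u)^{-c_2}$. ∎

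**Proof of Proposition 5.3.** For Student's density, $f^{(j)}(y+t)=O(y^{-j}f(y))$ as $y\to\infty$, uniformly in $|t|\le1$. Also $(f''/f)'(y)\sim-2(d+1)(d+2)y^{-3}$. Expanding (C16) gives

$$\Gamma''(G(y))\asymp b^2y^{-3}/f(y)\asymp b^2y^{d-2}$$

for large $y$, uniformly in $b\le1$. For large $x$ we have $Y_x\asymp x$ and $a(G(x))\asymp\min(h,x^{-d})$. By (C15), for a sufficiently large fixed $x_0$,

$$\int_{x_0}^\infty\{D(H)-D(F)\}dx\asymp b^2\int_{x_0}^\infty\min(h,x^{-d})^2x^{d-2}dx\asymp b^2h^{1+1/d}.$$

For ES, the integrand $D(H)-D(F)$ vanishes on $(-\infty,-x_0)$. On $[-x_0,x_0]$ it is $O(b^2h^2)$, which is of smaller order. ∎
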